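# Sharp uniqueness thresholds and last-iterate learning in multi-agent congestion control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study agents who share a network link and trade throughput against loss and a nonlinear delay penalty $g$. Thaker, Zaharia and Hashimoto showed that identical agents with a sufficiently convex penalty have a unique symmetric equilibrium, and they observed in simulation that gradient descent converges. We find the exact boundary for uniqueness: a family of penalties gives a unique equilibrium load for every population, identical or not, if and only if $(1+z)^2g(z)$ is convex for each member. We describe all equilibria in this class. We then prove that online gradient descent converges in the last iterate for all convex penalties and for many S-shaped ones, including when agents differ in penalty, weights and step size. Outside one borderline case, the mean squared error is $O(1/t)$ with noisy gradients and $O(1/\sqrt t)$ with payoff feedback alone. When the equilibria form a continuum, learning selects an explicit one.

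## 1 Introduction

Senders on a shared link choose their rates without coordination. If each sender values throughput and dislikes delay and loss, congestion control becomes a game. A protocol designer then needs to know whether the game has a single outcome and whether local learning finds it.

The standard tool for these questions is social concavity [3], which underlies PCC Vivace and Proteus [4, 5]. Thaker, Zaharia and Hashimoto [1] showed that it forces the delay penalty to be nearly linear, a poor model of interactive applications. Beyond social concavity, they proved that identical agents have a unique symmetric equilibrium when $g'>0$ and $\alpha g''$ exceeds a positive constant. For unequal agents and for convergence they gave two-agent simulations, and they conjectured that a broader class of utilities is tractable.

This paper gives three results.

- **An exact condition for uniqueness.** We replace the condition of [1] by one that is necessary and sufficient, both for $n$ identical agents and for arbitrary populations (Theorems 1 and 2). It does not require the monotone share functions used in standard uniqueness arguments for aggregative games.
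- **Low regret is not enough.** With three agents and convex penalties, play with bounded swap regret can miss the equilibrium even on average (Proposition 1).
- **Gradient descent converges nonetheless.** We prove last-iterate convergence from every starting point, with rates, under noisy gradients or payoff feedback (Theorem 3). The theorem covers every game of this form in which each utility is concave in the agent's own rate, including all those simulated in [1]. It also covers many non-concave games.

Section 2 sets out the model, and Section 3 introduces the classes of penalties. Section 4 treats equilibria and Section 5 treats learning. Section 6 compares the results with earlier work. Proofs are in the appendices.

**Societal impact and ethics.** Our results predict how bandwidth is divided among senders with different goals. In particular, they quantify the advantage of a sender that ignores delay and loss. They concern one idealized link and do not replace testing before deployment.

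## 2 Model and Definitions

We use the model of [1], allowing each agent its own penalty.

**Network model.** There are $n\ge2$ agents with rates $x_i\ge0$. The *load* is $S=\sum_jx_j$. Rates are measured in units of the link capacity, so the queueing delay is $[S-1]_+$.

**Utility model.** If $S\le1$, then $u_i(x)=x_i$. Otherwise
$$u_i(x)=\frac{x_i}{S}-\alpha_ix_i\,g_i(S-1)-\beta_ix_i\Big(1-\frac1S\Big).\tag{1}$$
Throughout, $\alpha_i,\beta_i>0$, and a *penalty* is a nondecreasing $C^2$ function $g$ on $[0,\infty)$ with $g(0)=0$. Equilibrium means pure Nash equilibrium. We write $F_i(x)$ for the right derivative of $u_i$ in $x_i$, and set
$$\kappa_i=\beta_i+\alpha_ig_i'(0),\qquad \kappa=\min_i\kappa_i,\qquad \theta_i=\frac1{1+\kappa_i},\qquad \Theta=\sum_i\theta_i .$$
As the load reaches capacity, $F_i$ jumps from $1$ to $1-x_i/\theta_i$.

**Learning model.** Fix $M$ so large that any agent sending $M$ alone has negative utility. Agents start anywhere in $K=[0,M]^n$ and run online gradient descent [6] on their negated utilities:
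$$x_i^{t+1}=\Pi_{[0,M]}\big(x_i^t+k_i\eta_t\hat F_i^t\big),\qquad \eta_t=\eta_1t^{-\gamma},\quad 0<\gamma\le1.\tag{2}$$
The constants $k_i>0$ are arbitrary. We consider two kinds of feedback.

- *Gradient feedback.* Here $\hat F^t$ is $F(x^t)$ plus noise with zero conditional mean and bounded conditional variance.
- *Payoff feedback.* Let $\delta_t=\eta_t^{1/4}$, and let $\xi_i^t$ be independent uniform signs. Agent $i$ sends $\tilde x_i^t=x_i^t+\delta_t(1+\xi_i^t)$, observes only its own utility, and uses the one-point estimate $\hat F_i^t=\xi_i^t\,u_i(\tilde x^t)/\delta_t$ (cf. [18]).

## 3 Delay penalties in networking

The user studies discussed in [1] suggest penalties that rise convexly and later flatten. We grade penalties by how quickly they may flatten. Let $\mathcal G_q$ be the set of penalties with
$$(1+z)^2g''(z)+(3+q)(1+z)g'(z)+(1+q)g(z)\ge0\qquad\text{for all }z\ge0.\tag{3}$$
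These classes grow with $q$.

- $\mathcal G_{-1}$ consists of the penalties with $(1+z)g$ convex. It contains all convex penalties and $\log(1+z)$. If $u_i$ is concave in $x_i$, then $g_i\in\mathcal G_{-1}$, as one sees by setting the other rates to zero.
- $\mathcal G_0$ also contains S-shaped penalties with non-concave utilities, such as $z^2/(1+z^2)$.
- $\mathcal G_1$ consists of the penalties with $(1+z)^2g$ convex.
- For $q\ge-1$, the class $\mathcal G_q$ contains every penalty with $(1+z)g''\ge-(3+q)g'$.

## 4 Equilibria with heterogeneous utilities

We use three alternative conditions.

- **(A)** Every $g_i$ lies in $\mathcal G_1$.
- **(B)** Every $g_i$ lies in $\mathcal G_\kappa$.
- **(C)** The agents have identical utilities, with $g\in\mathcal G_{n-1}$.

Penalties in $\mathcal G_0$ satisfy both (A) and (B), whatever the weights.

**Theorem 1.** *Assume (A), (B) or (C).*

1. *If $\Theta>1$, there is exactly one equilibrium, and its load exceeds capacity.*
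2. *If $\Theta\le1$, the equilibria are exactly the profiles with $S=1$ and $x_i\ge\theta_i$ for all $i$.*

### 4.1 The thresholds are exact

**Theorem 2.** *Fix $n\ge2$ and a penalty $g$. The game of $n$ identical agents has a unique symmetric equilibrium for all $\alpha,\beta>0$ if and only if $g\in\mathcal G_{n-1}$.*

*Moreover, for every $q>n-1$ there is a game of $n$ identical agents with $g\in\mathcal G_q$ and $\kappa>n-1$ that has two symmetric equilibria.*

By the second statement, if $\kappa$ is only known to be at least a positive integer $m$, then the class $\mathcal G_m$ supplied by (B) cannot be replaced by any $\mathcal G_q$ with $q>m$. Distinct symmetric profiles have distinct loads, so the first statement with $n=2$ gives a converse for (A).

**Corollary 1.** *Let $\mathcal P$ be a family of penalties. Every game with penalties from $\mathcal P$, with any number of agents and any weights, has exactly one equilibrium load if and only if $(1+z)^2g(z)$ is convex for every $g\in\mathcal P$.*

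### 4.2 Implications

The penalties in Proposition 3 of [1] are convex. Theorem 1 therefore removes both its quantitative curvature bound and its assumption of identical agents.

Theorem 1 also corrects Proposition 2 of [1], which states that $g'>0$ excludes asymmetric equilibria among identical agents. That argument applies above capacity but overlooks the jump of $F_i$ at capacity. Take two agents with $g(z)=\log(1+z)$, $\alpha=1$ and $\beta=0.1$. Then $\theta_i=10/21$, and every split of the link that gives each agent at least $10/21$ is an equilibrium. With a linear penalty and the weights $\alpha=900$, $\beta=11.35$ of [4], one of two identical agents can hold more than $99.8\%$ of the link in equilibrium. In such games, fairness depends on which equilibrium is learned.

## 5 Learning in congestion control

Let $x^*$ be the unique equilibrium if $\Theta>1$, and let $x_i^*=\theta_i/\Theta$ if $\Theta\le1$.

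### 5.1 Limitations of regret minimization

In a socially concave game, low regret brings the average play to equilibrium [3]. With convex penalties this conclusion can fail.

**Proposition 1.** *There is a three-agent game with convex penalties and a unique equilibrium $x^*$, together with a periodic sequence of play, such that every agent has bounded swap regret but the average play converges to a point other than $x^*$. In this game, no weights $\pi_i>0$ make $\sum_i\pi_i(x_i-x_i^*)F_i(x)$ negative for all $x\ne x^*$.*

Thus the convergence theory for strictly monotone and variationally stable games [14] does not apply either.

### 5.2 Convergence of gradient descent

Besides (B) and (C), we treat a newcomer with arbitrary weights who joins congestion-sensitive incumbents.

- **(A⁺)** Condition (A) holds, and $\kappa_i\ge1+\sqrt2$ for all agents but at most one.

**Theorem 3.** *Assume (A⁺), (B) or (C). For either kind of feedback, all $k_i>0$ and every starting point, the iterates (2) satisfy $\mathbb E\|x^t-x^*\|^2\to0$. If $\Theta\neq1$, then*
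$$\mathbb E\|x^t-x^*\|^2=\begin{cases}O(t^{-\gamma})&\text{with gradient feedback,}\\ O(t^{-\gamma/2})&\text{with payoff feedback.}\end{cases}$$
*For $\gamma=1$, these rates require $\eta_1$ to exceed a constant determined by the game and the $k_i$. The implied constants do not depend on the starting point.*

The theorem includes the usual no-regret schedule $\gamma=1/2$. For $\gamma=1$, its rates match the orders known for strongly monotone games (see [15] for payoff feedback), although here the gradient is discontinuous and the game need not be monotone or concave.

When $\Theta<1$, learning picks from the continuum of equilibria the one with rates proportional to $1/(1+\kappa_i)$. The limit depends on neither the initial rates nor the $k_i$. In particular, identical agents share the link equally.

## 6 Related Work

**Equilibria of congestion control and aggregative games.** The closest uniqueness result is that of [1]. The same authors later used game-theoretic models to study whether one utility is safe against another [2]. Game (1) is a Cournot game with agent-specific, kinked prices. We use share functions, as Cornes and Hartley do [8]. That method, like the elasticity condition of [9], obtains uniqueness from shares that fall as the load grows; see [10] for other curvature conditions on a common price. Under (A), a share can rise. This happens near capacity for $g(z)=1-(1+z)^{-3}$ and $\alpha=\beta=0.1$. Our proof shows that the other shares fall fast enough to compensate. Theorem 2 uses the Cournot ordinal potential of Monderer and Shapley [11].

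**Learning in aggregative games.** The closest convergence result is due to Ghosh [7]. He proves that continuous-time best-response dynamics converge at arbitrary constant speeds when best responses have slope at least $-1$ and either grow at most proportionally or have slope at most $1/(n-2)$. He introduces a Lyapunov function based on spherical inversion. Our function for (B) is a gradient analogue of his, and the idea of scaling the load and an agent's share together appears there first. Theorem 3 concerns discrete noisy gradient steps and selection at the discontinuity. Under (A⁺) and (C), it also allows rising shares.

Shi and Zhang [13] study no-regret learning with a common Cournot price. Ben Mazziane et al. [12] prove convergence of gradient methods in proportional allocation games through monotonicity, which Proposition 1 rules out here in general. We also use three known ideas: inverting decreasing responses to build a potential [19], diagonal stability under a rank-one perturbation [16], and comparing stochastic iterates with a differential inclusion [17].

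## 7 Conclusion

Convexity of $(1+z)^2g$ is the exact condition for a unique equilibrium load across all populations. Gradient descent converges well beyond social concavity, and it selects a definite allocation when equilibria are not unique.

Three questions remain. We have not proved global convergence under (A) alone; the missing case involves unequal agents, $\kappa<1$ and a penalty in $\mathcal G_1\setminus\mathcal G_\kappa$. We give no rate when $\Theta=1$. Finally, the constants in Theorem 3 come from a compactness argument and are not explicit.

## A The uniqueness thresholds

We drop the index $i$ when discussing one agent. For $S\ge1$, with $g$ and its derivatives evaluated at $S-1$, define
$$R=1-\beta(S-1)-\alpha Sg,\qquad J=-SR'=\beta S+\alpha Sg+\alpha S^2g',$$
$$T=R+J=1+\beta+\alpha S^2g',\qquad \sigma=R/T,\qquad r=S\sigma .$$
Then $u_i=x_iR_i(S)/S$ and
$$F_i(x)=\frac{T_i(S)}{S^2}\big(r_i(S)-x_i\big).\tag{4}$$
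The *share function* $\sigma$ satisfies $\sigma<1$ and $\sigma(1)=\theta$. The function $R$ decreases strictly from $1$ to $-\infty$. Let $\bar S$ be its zero, so that $1<\bar S<M$.

If $g\in\mathcal G_q$ with $q\ge0$, differentiating $J$ and using (3) gives
$$SJ'+qJ\ge(1+q)\beta S>0.\tag{5}$$
Since $S\sigma'=-(J^2+RSJ')/T^2$, on $[1,\bar S]$ we obtain
$$S\sigma'\le(1-\sigma)\big((1+q)\sigma-1\big),\quad\text{strictly if }\sigma>0.\tag{6}$$
Hence $\sigma'<0$ wherever $0\le\sigma\le1/(1+q)$. If $\theta\le1/(1+q)$, it follows that $\sigma'<0$ on all of $[1,\bar S]$. Under (B), this applies to every agent with $q=\kappa$.

Under (A), take $q=1$ in (6). Since $r'=\sigma+S\sigma'$, on $[1,\bar S]$ we have
$$r'\le1-2(1-\sigma)^2,\quad\text{strictly if }\sigma>0.\tag{7}$$

**Lemma 1.** *Assume (A), (B) or (C). If $S\ge1$ and $\sum_i[r_i(S)]_+\le S$, then $\sum_{i:\,r_i(S)\ge0}[r_i'(S)]_+<1$.*

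*Proof.* Consider the $m$ agents with $r_i\ge0$ and $r_i'>0$. We may assume $m\ge1$. Their shares sum to at most $1$, and each is positive because $r_i'(\bar S_i)=-1$.

Under (B), each has $\sigma_i'<0$. The same holds under (C), because there $\sigma_i\le1/n$. In both cases $r_i'<\sigma_i$, which proves the claim.

Under (A), we have $\sum(1-\sigma_i)\ge m-1$. By (7) and Cauchy–Schwarz,
$$\sum r_i'<m-\frac{2(m-1)^2}{m}=1-\frac{(m-1)(m-2)}m\le1.\qquad\square$$

*Proof of Theorem 1.* No profile with $S<1$ is an equilibrium. By (4), the first-order conditions are $x_i\ge\theta_i$ for all $i$ when $S=1$, and $x_i=[r_i(S)]_+$ for all $i$ when $S>1$. The former can be met exactly when $\Theta\le1$.

For the latter, let $Z(S)=\sum_i[r_i(S)]_+-S$. Then $Z(1)=\Theta-1$, and $Z(S)=-S$ for large $S$. By Lemma 1, the one-sided derivatives of $Z$ are negative wherever $Z\le0$. So if $Z(S_0)\le0$, then $Z<0$ just to the right of $S_0$. It stays negative, since at a first later zero its left derivative would be nonnegative. Therefore $Z$ has exactly one zero in $(1,\infty)$ if $\Theta>1$, and none otherwise. The first-order conditions thus single out the profiles in the theorem.

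Under (A) or (B), these conditions are sufficient. Fix the other agents' load $Y$. Then $F_i=1$ while $S<1$, and afterwards $F_i$ has the sign of $r_i(S)-S+Y$. This expression decreases strictly on $[1,\bar S_i]$ because $r_i'<1$ there, and it is negative at feasible $S>\bar S_i$. So $F_i$ changes sign at most once, from positive to negative.

Under (C) with $\Theta\le1$, we have $\kappa\ge n-1$, so (B) holds. Under (C) with $\Theta>1$, only existence remains. Write $u_i=x_iP(S)$ and $\Phi(x)=P(S)\prod_jx_j$. Since $P<0$ for large $S$, the function $\Phi$ attains a positive maximum. Every maximizer is an equilibrium, because $\Phi=u_i\prod_{j\ne i}x_j$. □

*Proof of Theorem 2.* If $g\in\mathcal G_{n-1}$, Theorem 1 gives exactly one symmetric equilibrium.

For the converse, let $S$ maximize $S^nP(S)$. By the AM–GM inequality, the symmetric profile of load $S$ maximizes $\Phi$ and is an equilibrium. Loads below $1$ are never maximizers. It therefore suffices to produce two maximizers in $[1,\infty)$.

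Put $v=S^{n-1}$ and $\beta=\alpha b$. For $S\ge1$,
$$S^nP(S)=v-\alpha\Gamma_b(v),\qquad \Gamma_b(v)=S^ng(S-1)+b(S^n-S^{n-1}).$$
We have $(n-1)\Gamma_0'(v)=nSg+S^2g'$. The derivative of this expression in $S$ is the left side of (3) with $q=n-1$. So if $g\notin\mathcal G_{n-1}$, then $\Gamma_b$ is not convex for small $b>0$.

The function $\Gamma_b$ is also strictly increasing and superlinear. Its convex envelope therefore has a segment that lies on a supporting line touching $\Gamma_b$ at two points. The slope $s$ of this line is positive. With $\alpha=1/s$, both points are maximizers.

For the last statement, take $g(z)=1-(1+z)^{-(q+2)}$. The left side of (3) equals $(1+q)g$, so $g\in\mathcal G_q$. With index $n-1$ instead, its value at $z=0$ is $(q+2)(n-1-q)<0$. Thus $\Gamma_b''(1)<0$ for small $b>0$. Consequently $s=\min_{v>1}\Gamma_b(v)/(v-1)$ is attained, and
$$0<s<\Gamma_b'(1)=\frac{g'(0)+b}{n-1}.$$
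With $\alpha=1/s$, both $v=1$ and the minimizing $v$ maximize $v-\alpha\Gamma_b(v)$. Finally, $\kappa=\alpha(g'(0)+b)>n-1$. □

## B Low regret does not imply convergence

*Proof of Proposition 1.* Take $\alpha_i=1$ and $\beta_i=1/8$, and write $h_i(S)=g_i(S-1)$. Above capacity,
$$F_i=\frac98\cdot\frac{S-x_i}{S^2}-\frac18-h_i(S)-x_ih_i'(S).$$
Choose smooth odd functions $\psi_i$ with $\psi_i'>0$ and
$$\psi_1(1)=140,\quad\psi_1(2)=145,\qquad\psi_j(1)=5,\quad\psi_j(2)=165\quad(j=2,3).$$
For small $\varepsilon>0$ and $|s|\le3$, define $h_i$ by $h_i(3)=1/16$ and $h_i'(3+\varepsilon s)=1/16+\varepsilon\psi_i(s)/48$. At $x=(1,1,1)+\varepsilon y$, with $s=\sum_jy_j$,
$$F_i=-\frac\varepsilon{48}\big(9y_i+5s+\psi_i(s)\big)+O(\varepsilon^2).$$

The period has twelve rounds. It uses each of $y=\pm(-5,3,3)$ four times, and each of $\pm(5,-3,0)$ and $\pm(5,0,-3)$ once. Its average is $x=(1,1,1)$.

For each agent and each rate it uses, sum $F_i$ over the rounds with that rate. The terms of order $\varepsilon$ cancel:

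- For $y_1=-5$, we get $-270+4\cdot145-2\cdot155=0$.
- For $y_j=3$ with $j=2,3$, we get $135+4\cdot10-175=0$.
- The remaining cases follow from oddness.

To make the sums exactly zero, take a smooth $\chi$ supported in $(-\frac14,\frac14)$ with $\chi(0)=0$ and $\chi'(0)=1$. Adding $c\,\varepsilon^3\chi((S-3)/\varepsilon-s)$ to $h_i$ changes its slope at $3+\varepsilon s$ by $c\varepsilon^2$. For integer $s$, it changes no value or other slope at the loads used. For $j=2,3$, first adjust at $s=2$ to fix the sum for $y_j=0$. Then adjust each agent at $s=\pm1$ to fix its remaining two sums. Finally, adjust $h_1$ at $s=0$ so that $F_1(1,1,1)\ne0$.

All coefficients $c$ are $O(1)$. Hence $h_i''=\psi_i'/48+O(\varepsilon)$ stays positive. At $S_0=3-3\varepsilon$ we have $0<h_i(S_0)<(S_0-1)h_i'(S_0)$. So $h_i$ extends to a convex $C^2$ function on $[1,\infty)$ with $h_i(1)=h_i'(1)=0$.

Now $\Theta=8/3$, so the equilibrium is unique, and it differs from $(1,1,1)$. Each $u_i$ is concave in $x_i$. The vanishing sums therefore say that replacing one rate by another, wherever it is used in a period, gains nothing. Hence swap regret is bounded. They also show that $(x_i-x_i^*)F_i(x)$ sums to zero over a period, which proves the last claim. □

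## C The continuous-time dynamics

Let $\mathcal F(x)=\{F(x)\}$ if $S\ne1$, and $\mathcal F(x)=\{(1-\rho x_i/\theta_i)_i:0\le\rho\le1\}$ if $S=1$. On $K$, this map is bounded and has convex values and a closed graph. Write $N_K$ for the normal cone and $kf=(k_if_i)_i$. We consider absolutely continuous paths in $K$ satisfying
$$\dot x\in k\mathcal F(x)-N_K(x)\quad\text{almost everywhere.}\tag{8}$$
Since $\dot x_i=0$ almost everywhere on $\{x_i\in\{0,M\}\}$, these paths are uniformly Lipschitz.

We use the following consequence of Mazur's lemma. Suppose uniformly Lipschitz paths converge locally uniformly to $x$, and at almost every time all limit points of their velocities lie in $k\mathcal F(x)-N_K(x)$. Then $x$ solves (8).

Below, $c$ denotes a positive constant that may change from line to line.

**Lemma 2.** *Assume (A), (B) or (C), and $\Theta>1$. There are $\pi_i>0$ such that $\sum_i\pi_i(x_i-x_i^*)F_i(x)\le-c\|x-x^*\|^2$ for $x\in K$ near $x^*$.*

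*Proof.* Let $S^*$ be the load of $x^*$. Put $y=x-x^*$, $I=\{i:r_i(S^*)\ge0\}$ and $m_i=r_i'(S^*)$. For $i\in I$, set $c_i=|m_i|$ if $m_i\neq0$. By Lemma 1, we can choose $c_i>0$ for the other $i\in I$ so that $\mu=\sum_{i\in I,\,m_i\ge0}c_i<1$. Take $\pi_i=(S^*)^2/(c_iT_i(S^*))$ on $I$, and $\pi_i=1$ elsewhere.

Let $y_+,y_0,y_-$ be the sums of $y_i$ over $i\in I$ according to the sign of $m_i$. Let $s=y_++y_0+y_-$, and let $Y=\sum_{j\notin I}y_j$, whose terms are nonnegative. By (4),
$$\sum_{i\in I}\pi_iy_iF_i=s(y_+-y_-)-\sum_{i\in I}\frac{y_i^2}{c_i}+O(Y\|y\|)+o(\|y\|^2).$$
By Cauchy–Schwarz,
$$s(y_+-y_-)=s(2y_++y_0-s)\le(y_++y_0/2)^2\le\mu\sum_{i\in I}y_i^2/c_i .$$
Agents outside $I$ have $F_j(x^*)<0$. They contribute at most $-cY$, which absorbs $O(Y\|y\|)$ and dominates $Y^2$. □

The next lemma supplies a global Lyapunov function, one agent at a time.

**Lemma 3.** *Assume (B) or (A⁺). There are constants $p\ge0$ and $\lambda<1$, weights $\mu_i(x)\ge0$ with $\sum_i\mu_i\le\lambda$, and $C^1$ functions $E_i(x_i,S)\ge0$ on $\{0\le x_i\le S,\ 1\le S\le nM\}$ with the following properties.*

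1. *If $S>1$ and $\dot x_i=k_iF_i$, then $\dot E_i\le S^p(\mu_i\dot S^2-\dot x_i\dot S)$ for every value of $\dot S$.*
2. *$E_i(\cdot,1)$ is nonincreasing and vanishes on $[\theta_i,1]$.*
3. *$E_i(0,\bar S_i)=0$.*

*Proof.* We drop the index $i$. In each case $E$ is a maximum, over $\tau\ge1$, of an integral from $S$ to $\tau$. The integrand depends on a parameter $\ell$, is positive before the maximizer, and is negative after it. The maximizer is thus unique, and it stays in a bounded set. By the envelope theorem, $E$ is $C^1$ and may be differentiated with $\tau$ held fixed.

At $u=S$, the integrand has the sign of $r(S)-x$. It also decreases in $\ell$, while $\ell$ increases in $x$. These facts give properties 2 and 3, so in each case it remains to check the sign pattern and property 1.

*Case (B).* Let $p=\kappa$, $A(u)=ku^pR(u)$ and $B(u)=ku^pT(u)$. Since $\sigma\le1/(1+p)$, we have $uA'=B((1+p)\sigma-1)\le0$. By (5), $(B-A)'\ge k\beta$. Choose $\lambda<1$ such that $B\le\lambda(B+k\beta)$ on $[1,nM]$ for all agents. Define
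$$w=\frac xS,\qquad\ell=\frac x{S^2},\qquad\varphi(u)=A(u)-\ell uB(u),\qquad E=\max_{\tau\ge1}\int_S^\tau\varphi(u)\frac{du}u .$$
The function $\varphi$ has the sign of $\sigma(u)/u-\ell$. This gives the required sign pattern, with $\tau\in[1,\bar S]$. Moreover $\varphi(\tau)\le0$, with equality if $\tau>1$.

Between $S$ and $\tau$ we have $\ell u\le1$. Indeed, $\ell S=w\le1$, and $\ell\tau=\sigma(\tau)<1$ if $\tau>S$. On that interval,
$$-\varphi'=\ell B-(1-\ell u)A'+\ell u(B-A)'\ge\ell B/\lambda .$$
Let $D=\int_S^\tau B(u)\,du$, which has the sign of $\varphi(S)$ when $S>1$. Integrating the last inequality gives $\ell|D|\le\lambda|\varphi(S)|$. So $D=d\,\varphi(S)$ for some $d\ge0$ with $\ell d\le\lambda$.

Now $\varphi(S)=S^{p+1}\dot x$ and $\dot\ell=(\dot x-2w\dot S)/S^2$. Therefore
$$\dot E=-D\dot\ell-\varphi(S)\frac{\dot S}S=-S^{p-1}d\,\dot x(\dot x-2w\dot S)-S^p\dot x\dot S\le S^p\big(\ell d\,w\dot S^2-\dot x\dot S\big).$$
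This is property 1 with $\mu_i=\lambda x_i/S$.

*Case (A⁺).* Let $p=2$ and $H(x,u)=kT(u)(r(u)-x)$, so that $H(x,S)=S^2\dot x$. Number the agents so that $\kappa_i\ge1+\sqrt2$ for $i\ge2$.

For $i\ge2$, we have $\sigma\le\theta\le1-1/\sqrt2$. By (7), $r'<0$ on $[1,\bar S]$. Take $\ell=x$ and $E=\max_{\tau\ge1}\int_S^\tau H(x,u)\,du$. Then
$$\dot E=-\dot x\int_S^\tau kT(u)\,du-S^2\dot x\dot S\le-S^2\dot x\dot S,$$
since $\dot x$ has the sign of $\tau-S$. So we may take $\mu_i=0$.

For agent 1, extend $H$ to $x<0$ by $H(x,u)=H(0,u)-kx$. For $0\le x\le u$, put $w=x/u$. Using (5) and $J\ge\beta u$,
$$H_x+H_u=-k\big((2-w)J+wuJ'\big)\le-2k\big((1-w)J+w\beta u\big)\le-k\beta .$$
For $x<0$, we also have $H_x+H_u=k(R-J-1)\le-k\beta$. Define
$$\ell=x-2S,\qquad\varphi(u)=H(\ell+2u,u),\qquad E=\max_{\tau\ge1}\int_S^\tau\varphi(u)\,du.$$
Note that $S\le-\ell\le2nM$. For $u\ge-\ell$, the function $\varphi$ is negative because $r(u)<u$. For $u\le-\ell$, it satisfies $-\varphi'\ge|H_x|+k\beta\ge|H_x|/\lambda$ almost everywhere, for a suitable constant $\lambda<1$. This gives the sign pattern.

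As before, $D=\int_S^\tau|H_x(\ell+2u,u)|\,du$ equals $d\,\varphi(S)$ with $0\le d\le\lambda$. Hence
$$\dot E=-D(\dot x-2\dot S)-\varphi(S)\dot S\le S^2(\lambda\dot S^2-\dot x\dot S),$$
and we take $\mu_1=\lambda$. □

**Lemma 4.** *Assume (A⁺), (B) or (C). Every solution of (8) on $(-\infty,0]$ is constant and equal to $x^*$.*

*Proof.* While $S<1$ we have $\dot S\ge\sum_ik_i$. If $S$ were ever below $1$, it would be negative at an earlier time. So $S\ge1$ throughout.

Call agent $i$ *idle* when $x_i=0$ and $S>\bar S_i$. For almost every time, the normal term of a non-idle agent vanishes. Indeed, $\dot x_i=0$ almost everywhere on $\{x_i\in\{0,M\}\}$, whereas the gradient is negative at $x_i=M$ and is nonnegative at $x_i=0$ unless the agent is idle.

*Step 1: solutions with constant load.* Suppose $S\equiv S_0>1$. By (4), each $|x_i-[r_i(S_0)]_+|$ contracts at a fixed exponential rate. It is bounded in the infinite past, so it is zero. The first-order conditions hold, and $x\equiv x^*$.

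Suppose $S\equiv1$. Then $\dot x_i=k_i(1-\rho x_i/\theta_i)$, and $\dot S=0$ forces $\rho\ge\min_i\theta_i$. With $y_i=x_i-\theta_i/\Theta$ we have $\sum_iy_i=0$, so
$$\frac d{dt}\sum_i\frac{y_i^2}{k_i}=-2\rho\sum_i\frac{y_i^2}{\theta_i}.$$
Again boundedness gives $y\equiv0$. Then $\Theta=\rho\le1$, and $x\equiv x^*$.

*Step 2: dissipation under (B) or (A⁺).* Let $V=\sum_iE_i$. We claim that for $t_0<t_1\le0$,
$$(1-\lambda)\int_{t_0}^{t_1}\dot S^2\,dt\le V(x(t_0)).\tag{9}$$
The inequality in property 1 holds almost everywhere on $\{S=1\}$ as well. There $\dot S=0$, and $\dot x_i>0$ whenever $x_i<\theta_i$, so property 2 gives $\dot E_i\le0$. The inequality can therefore fail only at idle times, when its right side is zero.

On each component of $\{S>\bar S_i\}$ in $[t_0,t_1]$, the rate $x_i$ is nonincreasing. The idle times thus form a final subinterval of the component. This subinterval ends either at $t_1$ or, by property 3, at a point where $E_i=0$. Since $E_i\ge0$, the integral of $\dot E_i$ over all idle times is at most $E_i(t_1)$. Consequently
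$$-E_i(t_0)\le\int_{t_0}^{t_1}S^p\big(\mu_i\dot S^2-\dot x_i\dot S\big)\,dt .$$
Summing over $i$ proves (9).

*Step 3: conclusion under (B) or (A⁺).* As $V$ is bounded, (9) gives $\int_{-\infty}^0\dot S^2<\infty$. For any $t_m\to-\infty$, a subsequence of the shifts $x(t_m+\cdot)$ converges to a solution with constant load. By Step 1, $x(t)\to x^*$ as $t\to-\infty$.

If $\Theta>1$, Lemma 2 shows that $\sum_i\pi_i(x_i-x_i^*)^2/k_i$ is nonincreasing near $x^*$, so $x\equiv x^*$. If $\Theta\le1$, then $V(x^*)=0$ by property 2. Letting $t_0\to-\infty$ in (9) shows that the load is constant, and Step 1 applies.

*Step 4: case (C).* If $\Theta\le1$, then (B) holds. If $\Theta>1$, then for $S\ge1$,
$$\sum_i(x_i-x_i^*)F_i=\frac T{S^2}\Big[(S-S^*)\Big(r(S)-\frac Sn\Big)-\sum_i\Big(x_i-\frac Sn\Big)^2\Big].$$
By the proof of Theorem 1, $r(S)-S/n$ has the sign of $S^*-S$. At $S=1$ we also have $\sum_i(x_i-x_i^*)<0$. So $\sum_i(x_i-x_i^*)f_i<0$ for all $x\ne x^*$ and $f\in\mathcal F(x)$. By compactness, this holds uniformly outside each neighborhood of $x^*$. If $\sum_i(x_i-x_i^*)^2/k_i$ were ever positive, it would be unbounded in the past. □

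## D Convergence rates

*Proof of Theorem 3.* With gradient feedback, set $\delta_t=0$ and $e_t=\eta_t$. With payoff feedback, set $e_t=\sqrt{\eta_t}$. Let $\mathbb E_t$ denote expectation given the past. Put $f^t=\mathbb E_t\hat F^t$ and $\Delta^t=\eta_tk\hat F^t$. In both models,
$$\delta_t^2\le e_t,\qquad\mathbb E_t\|\Delta^t\|=O(e_t),\qquad\mathbb E_t\|\Delta^t\|^2=O(\eta_te_t).$$

Let $F_i^+$ be formula (4) with $S$ replaced by $\max(S,1)$, a locally Lipschitz function. Then
$$f_i^t=1-\rho_t+\rho_tF_i^+(x^t)+O(\delta_t),\tag{10}$$
where $\rho_t\in[0,1]$ is the same for all agents, equals $1$ if $S\ge1$, and equals $0$ if $S<1-2n\delta_t$.

With gradient feedback, (10) is immediate. With payoff feedback, averaging over $\xi_i^t$ gives a difference quotient. Hence $f_i^t=\mathbb E_\zeta F_i(x^t+\delta_t\zeta)$, where the coordinates of $\zeta$ are independent, $\zeta_i$ is uniform on $[0,2]$, and the others are uniform on $\{0,2\}$. The law of $\sum_j\zeta_j$ does not depend on $i$. So (10) holds with $\rho_t$ the probability that the perturbed load is at least $1$.

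*Step 1: reaching a neighborhood of $x^*$.* Fix a radius $a>0$. We claim there are $L,\varepsilon>0$ such that $\|x^t-x^*\|<a$ whenever some $t_0\ge1/\varepsilon$ satisfies
$$\sum_{j=t_0}^{t-1}\eta_j\ge L,\qquad\max_{t_0\le t'<t}\Big\|\sum_{j=t_0}^{t'}\eta_j(\hat F^j-f^j)\Big\|\le\varepsilon.\tag{11}$$

Define $\bar x^{t_0}=x^{t_0}$ and $\bar x^{j+1}=\Pi_K(\bar x^j+\eta_jkf^j)$. Clipping is monotone and 1-Lipschitz. So $x_i^{j+1}-\bar x_i^{j+1}$ lies between $0$ and $x_i^j-\bar x_i^j+k_i\eta_j(\hat F_i^j-f_i^j)$. By induction, the difference is bounded by the largest accumulated noise over a subinterval, which is at most $2k_i\varepsilon$.

If the claim fails, take counterexamples with $L\to\infty$ and $\varepsilon\to0$. Interpolate $\bar x$ linearly with time steps $\eta_j$, ending at time $0$. The velocities are bounded and lie in $kf^j-N_K(\bar x^{j+1})$. By (10) and the closure property in Appendix C, a subsequence converges to a solution of (8) on $(-\infty,0]$ with $\|x(0)-x^*\|\ge a$. This contradicts Lemma 4.

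For large $t$, choose $t_0$ so that the first sum in (11) lies in $[L,L+1]$. Since $\eta_j\ge\eta_1/j$, the ratio $t/t_0$ is bounded, and $\eta_j=O(\eta_t)$ on this window. With gradient feedback, Doob's inequality shows that (11) fails with probability $O(\eta_t)$. With payoff feedback, the increments are $O(\eta_j^{3/4})$, and the maximal Azuma inequality gives $O(e^{-c/\sqrt{\eta_t}})$. In both cases,
$$\Pr\big(\|x^t-x^*\|\ge a\big)=O(\eta_t).\tag{12}$$
Since $K$ is bounded and $a$ is arbitrary, $\mathbb E\|x^t-x^*\|^2\to0$.

*Step 2: local contraction.* For $\Theta\ne1$ we construct functions $W_t\ge0$, uniformly bounded and uniformly Lipschitz on $K$, with $\|x-x^*\|^2=O(W_t(x)+\delta_t^2)$. For some small $a$ and all large $t$, they will satisfy
$$\mathbb E_tW_t(x^{t+1})\le(1-c\eta_t)W_t(x^t)+O(\eta_te_t)\quad\text{if }\|x^t-x^*\|<a,\tag{13}$$
with $c$ independent of $\eta_1$. Write $y=x-x^*$.

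If $\Theta>1$, take $W_t=\sum_i\pi_iy_i^2/k_i$. Clipping does not increase this function. Expanding the square, applying Lemma 2 and (10), and absorbing the term $O(\delta_t\|y\|)$ by Young's inequality gives (13).

If $\Theta<1$, set
$$s=S-1,\quad\bar k=\sum_ik_i,\quad z=y-\frac{s}{\bar k}k,\quad Q=\sum_i\frac{z_i^2}{k_i},\quad h_t=\operatorname{dist}\big(s,[-2n\delta_t,0]\big).$$
Choose $\nu>0$ with $\nu\bar k/\Theta\le2\min_ik_i/\theta_i$, and take
$$W_t=e^{-\nu s}Q+h_t^2 .$$
Its gradient is Lipschitz on $K$, uniformly in $t$. By (10),
$$f_i=1-\frac\rho\Theta-\frac{\rho z_i}{\theta_i}+O(|s|+\delta_t),\qquad b:=\sum_ik_if_i=\bar k\Big(1-\frac\rho\Theta\Big)+O(\|y\|+\delta_t).$$
Since $\sum_iz_i=0$, the derivative of $W_t$ in direction $kf$ is
$$e^{-\nu s}\Big(2\sum_iz_if_i-\nu Qb\Big)+2h_t\operatorname{sgn}(s)\,b .$$

Here $2\sum_iz_if_i=-2\rho\sum_iz_i^2/\theta_i+O(\|z\|(h_t+\delta_t))$. By the choice of $\nu$, the bracket is at most $-\nu\bar kQ/2+O(\|z\|(h_t+\delta_t))$ when $\|y\|$ and $\delta_t$ are small.

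If $h_t>0$, then either $s>0$ and $\rho=1$, or $s<0$ and $\rho=0$. Because $\Theta<1$, the last term is at most $-ch_t$ in both cases. For small $a$ it absorbs $O(\|z\|h_t)$, and Young's inequality handles $O(\|z\|\delta_t)$. The derivative is therefore at most $-cW_t+O(\delta_t^2)$.

The point $x^*$ is interior to $K$. For small $a$, clipping changes the step only if $\|\Delta^t\|>a$, and then by at most $\|\Delta^t\|\le\|\Delta^t\|^2/a$. Taylor's formula now gives (13).

*Step 3: the recursion.* When $\|x^t-x^*\|\ge a$, the Lipschitz bound gives (13) with error $O(e_t)$ in place of $O(\eta_te_t)$. By (12), this contributes $O(\eta_te_t)$ in expectation.

Next, $\delta_t-\delta_{t+1}=O(\eta_t\delta_t)$. By Young's inequality, $W_{t+1}\le(1+c\eta_t/2)W_t+O(\eta_t\delta_t^2)$, with the $c$ of (13). Thus $w_t=\mathbb EW_t(x^t)$ satisfies, for large $t$ and some $C_1$,
$$w_{t+1}\le(1-c\eta_t/2)\,w_t+C_1\eta_te_t .$$

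If $\gamma<1$, or if $\gamma=1$ and $\eta_1\ge4/c$, then eventually $e_{t+1}\ge(1-1/t)e_t\ge(1-c\eta_t/4)e_t$. Induction gives $w_t\le C_2e_t$ for a sufficiently large $C_2\ge4C_1/c$. Therefore $\mathbb E\|x^t-x^*\|^2=O(e_t)$, as claimed. □
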